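# A One-Step Proof of the Data Requirement Bound for Restricted Markov Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of Doucette and Cohen's bound on the number of independent rankings needed to learn a parameter of a restricted Markov tree, for the prefix-frequency estimator that they analyze. The original argument is an induction over the levels of the tree, based on multinomial confidence intervals and a $\chi^2$ inequality. Ours computes one exponential moment of a three-valued random variable. The sample size displayed in the original theorem disagrees with the one derived in its proof, and we show that the displayed version is false. We prove the derived version in a stronger form: the error constant falls from 4 to 2, and the per-level losses in confidence and in sample size disappear.

## 1. INTRODUCTION

When a group of agents votes, its members often rank only a few of the available candidates. One response is to learn how rankings tend to continue, and to complete each ballot before applying a voting rule [5]. Doucette and Cohen [6] proposed the *restricted Markov tree* for this purpose. Their main theoretical result, Theorem 1 of [6], says how many rankings must be observed before a parameter $\theta$ of a tree of order $k$ is known to within $O(\theta\sqrt{\epsilon})$, with probability at least $(1-\alpha)^k$.

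The estimate in question is a ratio: among the ballots that begin with a sequence $S$, it is the fraction that continue with a candidate $c$. The difficulty is that the denominator is random. The proof in [6] controls it by following the ballots down the tree, and gives up some data and some confidence at every level.

In this paper, we show that the denominator does not need to be controlled at all. Comparing the ratio with a fixed threshold amounts to finding the sign of a sum with one independent term per ballot, and the probability of the wrong sign can be bounded directly. The proof uses only Markov's inequality and elementary bounds on $e^x$.

One qualification is needed. The formula printed in Theorem 1 of [6] omits a factor $1/\epsilon$, and multiplies by probabilities that the accompanying proof divides by. It cannot be proved as printed (Proposition 2). Our target is therefore the theorem with the estimator and the sample size used in its own proof, which we establish over the entire range of its parameters. The separate results of [6] on Mallows and random utility models are not treated here.

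## 2. BACKGROUND

The closest earlier work is the proof in [6], and we know of no later proof of this particular theorem. That proof handles the root of the tree with the confidence intervals of Quesenberry and Hurst [10], bounds the resulting $\chi^2$ quantile with an inequality of Alzer [1], and then inducts on depth. Intervals of this type attain their nominal coverage only asymptotically [11], so this route does not by itself give a guarantee at a fixed sample size.

A second route is standard for empirical conditional probabilities. One first shows that the conditioning event is observed often enough, and then that the frequency within those observations is accurate. Greiner, Grove and Schuurmans [8, Theorem 4 and Corollary 5] give additive bounds of this two-stage form for Bayesian networks. A variant applies the multiplicative Chernoff bound [9, Chapter 4] to the numerator and the denominator separately, and then divides. This variant is the simplest existing approach that we know, and Section 4 compares it with ours. Finite-sample bounds for more general ratios of means appear in [4].

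Both of the ideas we use are classical. Replacing a ratio $Y/X$ by the linear form $Y-aX$ is Fieller's device [7]. It has been combined with finite-sample tail bounds before, for instance to control conditional error rates in selective classification [2]. Bounding a tail by an exponential moment is the method of Bernstein and Chernoff [3]. Our contribution is the observation that together they reduce the whole of the theorem to one calculation. No result from these works is assumed below.

## 3. MODEL

### 3.1 Formal Description of the Model

Let $C$ be a finite set of candidates, and let $1\le k<|C|$. A restricted Markov tree $T$ of order $k$ stores, for each sequence $S$ of at most $k$ distinct candidates, a probability distribution $(\theta_{S,c})_{c\in C\setminus S}$. (We omit the level subscript used in [6], since $S$ determines the level.) A ranking is generated from the top down. While the sequence $S$ generated so far has length at most $k$, the next candidate is $c$ with probability $\theta_{S,c}$. After that, the distribution stored for the last $k$ candidates is used, renormalized over the candidates not yet ranked.

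Fix a sequence $S=(S_1,\dots,S_\ell)$ of distinct candidates, with $0\le\ell\le k$, and a candidate $c\notin S$. Write

$$\theta=\theta_{S,c},\qquad \theta_j=\theta_{(S_1,\dots,S_{j-1}),\,S_j},\qquad p=\prod_{j=1}^{\ell}\theta_j .$$

No renormalization occurs in the first $k+1$ positions. Hence a ranking begins with $S$ with probability $p$, and begins with $S$ followed by $c$ with probability $p\theta$.

Given $N$ independent rankings from $T$, let $N_S$ and $N_{Sc}$ count the rankings that begin in these two ways. The estimate analyzed in [6] is the *prefix frequency*

$$\hat\theta=N_{Sc}/N_S .$$

We count the outcome $N_S=0$ as a failure of the estimate.

### 3.2 Convergence Rates

We first identify the claim to be proved. For $0<\alpha<1$, put

$$L=-\ln\big((\alpha/|C|)^2\big)=2\ln(|C|/\alpha).$$

The base case in [6] assumes that $L/N<\epsilon\theta$, and each inductive step multiplies the required sample size by $1/(\theta_j(1-4\sqrt\epsilon))$. The claim argued there is thus that $|\hat\theta-\theta|<4\theta\sqrt\epsilon$ with probability at least $(1-\alpha)^k$, provided that

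$$N>\frac{L}{\epsilon\theta}\prod_{j=1}^{\ell}\frac{1}{\theta_j(1-4\sqrt\epsilon)} .\tag{1}$$

Here $0<\epsilon<1$. For (1) to be meaningful, one needs $p\theta>0$, and also $\epsilon<1/16$ when $\ell\ge1$. The statement in [6] takes $S$ of length $k$, while the induction indexes the levels so that $S$ has length $k-1$. Allowing every $\ell\le k$ covers both.

**THEOREM 1.** *Let $\hat\theta$ be the prefix frequency computed from $N$ independent rankings drawn from a restricted Markov tree of order $k$. Suppose that $p\theta>0$ and $0<\epsilon\le1$. Then, with probability at least $1-2e^{-N\epsilon p\theta/2}$,*

$$N_S>0\quad\text{and}\quad|\hat\theta-\theta|<2\theta\sqrt\epsilon .$$

*In particular, for $0<\alpha<1$, this holds with probability at least $1-\alpha\ge(1-\alpha)^k$ whenever*

$$N\ge\frac{L}{\epsilon p\theta},\tag{2}$$

*and therefore whenever (1) holds, with $\epsilon$ in the range given there.*

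The plan is to give each ballot a score, chosen so that the sign of the total score tells us on which side of a threshold $\hat\theta$ lies. Ballots that do not begin with $S$ stay in the sum with score zero, so the number of terms is not random. We use three elementary inequalities:

$$1+x\le e^x\ \ (x\in\mathbb R),\qquad e^x\le1+x+x^2\ \ (|x|\le1),\qquad e^{-x}\le1-\tfrac x2\ \ (0\le x\le1).$$

The first and third follow from convexity, together with $e^{-1}<1/2$. The second follows from the power series, since $\sum_{n\ge2}1/n!<1$.

PROOF. Let $t$ be either $\sqrt\epsilon$ or $-\sqrt\epsilon$, and set $a=(1+2t)\theta$. Give a ballot the score $Z=1-a$ if it begins with $S$ followed by $c$, the score $Z=-a$ if it begins with $S$ followed by another candidate, and the score $Z=0$ otherwise. The $N$ scores are independent, and their sum is $N_{Sc}-aN_S$. We have

$$
\begin{aligned}
E\,e^{tZ}&=1-p+p\,e^{-ta}\big(1+\theta(e^t-1)\big)\\
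&\le 1-p+p\,e^{-ta+\theta(t+t^2)}\\
&=1-p+p\,e^{-\epsilon\theta}\ \le\ 1-\epsilon p\theta/2 .
\end{aligned}
$$

By Markov's inequality and independence,

$$P\big(t(N_{Sc}-aN_S)\ge0\big)\le\big(E\,e^{tZ}\big)^N\le e^{-N\epsilon p\theta/2}.$$

So, with probability at least $1-2e^{-N\epsilon p\theta/2}$, this event occurs for neither choice of $t$, which means that

$$(1-2\sqrt\epsilon)\,\theta N_S<N_{Sc}<(1+2\sqrt\epsilon)\,\theta N_S .$$

These strict inequalities force $N_S>0$, and dividing by $N_S$ gives the first assertion. Under (2), the failure probability is at most $2e^{-L/2}=2\alpha/|C|\le\alpha$. Finally, the right side of (1) is the right side of (2) multiplied by $(1-4\sqrt\epsilon)^{-\ell}\ge1$. □

For a numerical illustration, take $|C|=10$, $\alpha=0.05$, $\ell=1$ and $\theta_1=\theta=0.05$, and ask for an error below $0.02$. The bound (1), with $\epsilon=0.01$, calls for about 706,000 rankings. Theorem 1 gives the same error with $\epsilon=0.04$, for which (2) calls for about 106,000.

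An induction down the tree also controls the parameters $\theta_1,\dots,\theta_\ell$ that it passes on the way, and our proof does not lose this. Suppose that (2) holds and that $\epsilon\le1/4$. Apply Theorem 1, with $4\epsilon$ in place of $\epsilon$, to each of $\theta_1,\dots,\theta_\ell,\theta$. There are at most $|C|$ of these parameters, and the prefix completed by each has probability at least $p\theta$. All of them therefore have relative error below $4\sqrt\epsilon$ simultaneously, except with probability at most $2|C|e^{-2L}=2\alpha^4/|C|^3\le\alpha$.

### 3.2.1 The Printed Statement

The sample size displayed in Theorem 1 of [6] is

$$N_0=\frac{L}{\theta}\prod_{0<j<k}\frac{\theta_j}{1-4\sqrt\epsilon}.$$

Compared with (1), it lacks the factor $1/\epsilon$ and has each $\theta_j$ in the numerator. Both differences have to be corrected.

**PROPOSITION 2.** *Let $|C|=4$, $k=2$, $\ell\in\{1,2\}$ and $0<\alpha<1$. Let $N$ be any one of $\lceil N_0\rceil$, $\lceil N_0/\theta_1^2\rceil$ and $\lceil N_0/\epsilon\rceil$, that is, the printed size with at most one of the two corrections. For every constant $K$, there are a tree with $p\theta>0$ and an $\epsilon\in(0,1/16)$ for which $|\hat\theta-\theta|\le K\theta\sqrt\epsilon$ has probability zero.*

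PROOF. Set $\theta=1/\sqrt2$, and set $\theta_2=1/2$ if $\ell=2$. Set $\theta_1=1/2$ for the first two sample sizes, and $\theta_1=\epsilon$ for the third. Complete the tree with any positive parameters. In each case $N$ stays bounded as $\epsilon\to0$. The possible values of $\hat\theta$ therefore lie in a fixed finite set of rationals, which is at a positive distance from the irrational number $\theta$. For small $\epsilon$, this distance exceeds $K\theta\sqrt\epsilon$. □

The choice of estimator also matters. The proof in [6] counts prefixes, as we do, while the implementation there pools the occurrences of $S$ at all positions in a ballot. The theorem does not extend to pooled frequencies. To see this, take a first order tree on $\{x,y,z\}$ with a uniform root, $\theta_{x,y}=2/3$, $\theta_{x,z}=1/3$, and all other transitions equal to $1/2$. Then $x$ is immediately followed by $y$ with probability $2/9+1/6=7/18$, and is followed by some candidate with probability $2/3$. By the law of large numbers, the pooled frequency converges to $7/12\ne\theta_{x,y}$.

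## 4. EVALUATION

Table 1 lists what each of the three arguments requires.

| | Induction in [6] | Two Chernoff bounds | This paper |
|---|---|---|---|
| Concentration results quoted | Quesenberry–Hurst, Alzer | Multiplicative Chernoff | None beyond Markov's inequality |
| One-sided events bounded | Two per level | Four | Two, by the same calculation |
| Separate bound on $N_S$ | At every level | Yes | No |
| Propagation of errors | From level to level | Through a quotient | None |
| Large-sample approximation | Yes | No | No |

Table 1: Ingredients of the three proofs.

The second argument is the closer competitor, and it is short if the Chernoff bound is taken as given. However, proving that bound already requires the exponential moment calculation above, in the case $p=1$. One must then apply it to two different counts, combine four tail events, and convert two relative errors $\delta$ into bounds $(1\pm\delta)/(1\mp\delta)$ on the quotient. Carrying the term $1-p$ through the calculation costs one more elementary inequality and removes all of these steps. The complete proof of Theorem 1 is thus about as long as the proof of the lemma with which the standard argument begins.

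## 5. CONCLUSION AND FUTURE WORK

We have shown that the data requirement bound for restricted Markov trees, with its sample size corrected and with parameters estimated by prefix frequencies, follows from a single exponential moment. The depth of a parameter affects the bound only through the probability $p$ of reaching its node.

Prefix frequencies ignore everything after position $k+1$ of a ballot, and Section 3.2.1 shows that simply pooling the later positions is inconsistent. It would be useful to have an equally simple analysis of an estimator that uses those positions and corrects for renormalization.
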